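\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{defn}{Definition}[section]

\newcommand{\Tr}{{\rm Tr}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\E}{\mathbb{E}}

\begin{document}

\title{Hankel Matrix Recovery at Nearly Full Rank:\\ Separation-Free Super-Resolution under Random Erasures}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study how many complex exponentials can be recovered by minimizing the nuclear norm of an $N\times N$ Hankel matrix when some of the $2N-1$ samples are missing. Xu et al.\ showed that, in the worst case, one missing sample already limits the number $R$ of exponentials to $N/2$. They reached $R\approx N$ for one missing sample by assuming random phases and, with at most one exception, orthogonal frequency atoms.

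This paper shows that these assumptions on the signal can be dropped if the missing positions are random, and that a nearly linear number of samples can then be missing. For each fixed $\epsilon>0$, every superposition of $R\leq(1-\epsilon)N$ sinusoids, with arbitrary frequencies and coefficients, is recovered with probability tending to one when on the order of $N/\log^5N$ samples are erased at random from a central window. For damped exponentials the same holds for $R\leq(\frac12-\epsilon)N$, and the constant $\frac12$ is optimal. The restriction to a window is necessary, and our bound on the failure probability is tight up to one logarithmic factor.

As a byproduct, we show that $L^1$ minimization recovers a trigonometric polynomial with a random spectrum after an arbitrary fixed corruption of all but an $\epsilon$ fraction of the circle.
\end{abstract}

\section{Introduction}
Signals in array processing, medical imaging and spectroscopy are often modeled as superpositions of complex exponentials,
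\begin{equation}\label{eq:model}
\bm{x}_t=\sum_{k=1}^{R}c_kz_k^{\,t},\qquad t=0,1,\ldots,2N-2 .
\end{equation}
If $R<N$ and all the samples are known, Prony's method finds the $z_k$'s, however close they are. If some samples are missing, one has to fill them in first. Total variation and atomic norm minimization \cite{CFG,Tang} are guaranteed to work for well-separated frequencies. Hankel matrix recovery \cite{ChenChi} instead chooses the missing samples so as to minimize the nuclear norm of the $N\times N$ Hankel matrix of the signal.

Xu, Yi, Dasgupta, Cai, Jacob and Cho \cite{Xu} proved that Hankel matrix recovery can succeed without any separation. Their worst-case guarantee for $m$ missing samples applies at best to $R<N/(2m)$, and they showed that the barrier $N/2$ is real when only the central sample is missing. They also found that the barrier can be crossed. If only the central sample is missing, the frequency atoms are orthogonal, and the $c_k$'s have independent uniform phases, then recovery succeeds up to $R=N-O(\sqrt{N\log N})$. A perturbation argument lets one frequency come close to another. So for these special signals nuclear norm minimization completes a matrix whose rank is not low at all.

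This suggests the following question: \emph{is recovery at nearly full rank a property of those special signals, or does it hold for every signal and most sets of missing samples?} We prove that it holds for every signal. Fix any superposition of $R\leq(1-\epsilon)N$ sinusoids. Its frequencies may all lie in an arbitrarily short interval, and its coefficients may be chosen adversarially. We erase samples independently from a window around the center, of length proportional to $N$. Then Hankel matrix recovery returns the signal with probability tending to one, even when on the order of $N/\log^5N$ samples are erased. For so many missing samples, the worst-case guarantee of \cite{Xu} allows only $R=O(\log^5N)$.

We also determine the limits of this phenomenon. For $R>N/2$, the erasure rate must tend to zero if every signal is to be recovered with high probability. Outside the central window, almost every position can be one whose loss alone causes failure. If the exponentials may be damped, the threshold drops from $N$ to $N/2$. For a single random erasure and undamped signals, the transition occurs at $N-R\asymp N^{2/3}$.

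As a byproduct, we obtain a version of Logan's phenomenon for random spectra and dense errors.

\subsection{Comparisons with related works on Hankel matrix recovery and uncertainty principles}
The closest work is \cite{Xu}, described above. In \cite{ChenChi}, Chen and Chi proved recovery from $O(\mu R\log^4N)$ random samples, where the incoherence parameter $\mu$ depends on the separation of the frequencies. Their hypothesis forces $R=O(N/\log^4N)$ even if almost every sample is observed. The guarantees for the nonconvex algorithms in \cite{CWW} also assume incoherence and $R=o(N)$. The results in \cite{CQXY,WCXY} use $O(R\log^2N)$ Gaussian measurements in place of samples. In \cite{Dai,Usevich}, the second half of the signal is missing and the exponentials are required to decay. We know of no earlier guarantee with $R>N/2$ that allows arbitrary frequencies, or more than one missing sample.

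Our proof passes through an $L^1$ problem on the circle, of the type studied by Logan \cite{Logan} and by Donoho and Stark \cite{DS}; see \cite{BIMN} for a recent application to missing data. The known uncertainty principles for one fixed set and one random set, such as \cite{CR} and those surveyed in \cite{Tropp}, require the fixed set to be a vanishing fraction of the domain. The dense error correction results in \cite{WrightMa,NguyenTran} use Gaussian-type matrices or randomly located errors. We need a fixed set that fills almost the whole circle. On finite cyclic groups the corresponding statement is false in general (Section \ref{sec:logan}), so it cannot follow from the theory of bounded orthonormal systems.

Several ingredients come from elsewhere. The special property of the circle that we use is Nazarov's form of Tur\'an's lemma \cite{Nazarov}, which was applied to series with random coefficients in \cite{NNS}. The weight in Lemma \ref{lem:reduction} is a Christoffel-type function, related to the MUSIC imaging function \cite{Liao} and to the reproducing filters of Ostrovskii \cite{Ostrovskii}. The fixed-point choice of a second weight in Lemma \ref{lem:weight} is in the spirit of Lewis's change of density \cite{Lewis}. Inclusion--exclusion expansions in Bernoulli variables are standard in statistical mechanics, and were combined with energy estimates in stochastic homogenization \cite{DG}.

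\subsection{Organization of this paper}
Section \ref{sec:problem} gives the erasure model and the null space condition. Section \ref{sec:main} states the recovery guarantee and reduces it to an interpolation theorem, which is proved in Section \ref{sec:interp}. Section \ref{sec:tight} studies tightness, and Section \ref{sec:logan} contains the byproduct. Section \ref{sec:conclusion} lists open problems. Two lemmas are proved in the Appendix.

\subsection{Notations}
We write $\imath=\sqrt{-1}$, $\mathbb{T}=\mathbb{R}/\mathbb{Z}$ and $e_j(\theta)=e^{2\pi\imath j\theta}$. Integrals are over $\mathbb{T}$ with Lebesgue measure, and $\hat g(j)=\int g\overline{e_j}$. For a finite set $A\subset\mathbb{Z}$, we let $\T_A$ be the span of $\{e_j:j\in A\}$. The cardinality of a finite set and the measure of a subset of $\mathbb{T}$ are both written $|\cdot|$. The nuclear and Frobenius norms are $\|\cdot\|_*$ and $\|\cdot\|_F$, while $\|\cdot\|$ is the Euclidean or the operator norm. Rows and columns are numbered from $0$. Logarithms are natural, and $c,C$ are positive absolute constants, which we do not optimize.

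\section{Problem statement}\label{sec:problem}
In (\ref{eq:model}) we assume that $1\leq R<N$, that the $z_k$'s are distinct and nonzero, and that the $c_k$'s are nonzero. Let $D$ be the number of indices $k$ with $|z_k|\neq1$, and put
$$K=N-R-D .$$
Thus $K=N-R$ for sinusoids, and $K=N-2R$ when every exponential is damped.

We measure positions from the center, so that \emph{position $j$} refers to the sample $\bm{x}_{N-1+j}$. Let $\Omega$ be the set of missing positions, and let $\bm{H}(\bm{y})=(\bm{y}_{i+l})_{0\leq i,l<N}$. Hankel matrix recovery solves
\begin{equation}\label{eq:min}
\min_{\bm{y}}\|\bm{H}(\bm{y})\|_*\qquad\mbox{subject to}\quad \bm{y}_{N-1+j}=\bm{x}_{N-1+j}\ \mbox{ for all } j\notin\Omega .
\end{equation}
It \emph{succeeds} if $\bm{x}$ is the unique minimizer.

\begin{defn}
A \emph{window of length $L$} is a set of integers $\W=\{-L_1,\ldots,L_2\}$ with $L_1,L_2\geq0$ and $L_1+L_2=L<N$. We say that $\Omega$ is a \emph{$\delta$-random subset} of $\W$ if each $j\in\W$ belongs to $\Omega$ independently with probability $\delta$.
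\end{defn}

It is convenient to reverse the order of the columns, which preserves the nuclear norm. Then $\bm{H}(\bm{x})$ becomes the rank-$R$ Toeplitz matrix $\bm{X}=(\bm{x}_{N-1+i-l})_{i,l}$. The feasible matrices in (\ref{eq:min}) become
$$\bm{X}+\bm{T}(q),\qquad q\in\T_\Omega,\qquad\mbox{where }\ \bm{T}(q)=(\hat q(i-l))_{0\leq i,l<N}.$$
Let $\bm{X}=\bm{U}\bm{\Sigma}\bm{V}^*$ be a singular value decomposition with $\bm{U},\bm{V}\in\mathbb{C}^{N\times R}$, and let $[\bm{U}\ \bar{\bm{U}}]$ and $[\bm{V}\ \bar{\bm{V}}]$ be unitary. For $|j|<N$, define
$$b_j=\frac1N\sum_{i-l=j}(\bm{U}\bm{V}^*)_{il}.$$
By the Cauchy--Schwarz inequality on each diagonal,
\begin{equation}\label{eq:bnorm}
\sum_j|b_j|^2\leq\frac1N\|\bm{U}\bm{V}^*\|_F^2=\frac RN\leq1 .
\end{equation}

The subdifferential of the nuclear norm at $\bm{X}$ is $\{\bm{U}\bm{V}^*+\bar{\bm{U}}\bm{M}\bar{\bm{V}}^*:\|\bm{M}\|\leq1\}$; see \cite{Watson}, and \cite{Xu} for complex matrices. The one-sided derivative of the nuclear norm at $\bm{X}$ in the direction $\bm{T}(q)$ is therefore
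$$N\,{\rm Re}\sum_j\hat q(j)\overline{b_j}+\|\bar{\bm{U}}^*\bm{T}(q)\bar{\bm{V}}\|_* .$$
Since the norm is convex and $\T_\Omega$ is a complex vector space, we obtain the usual null space condition.

\begin{lem}\label{lem:nsp}
Hankel matrix recovery succeeds if, for every nonzero $q\in\T_\Omega$,
\begin{equation}\label{eq:nsp}
N\Big|\sum_j\hat q(j)\overline{b_j}\Big|<\|\bar{\bm{U}}^*\bm{T}(q)\bar{\bm{V}}\|_* .
\end{equation}
If the opposite strict inequality holds for some $q\in\T_\Omega$, then $\bm{x}$ is not a minimizer of (\ref{eq:min}).
\end{lem}

\section{Performance guarantees of separation-free super-resolution at nearly full rank}\label{sec:main}
In this section we give our main guarantee. The only features of the signal that enter it are the integers $R$ and $D$.

\begin{theorem}\label{thm:main}
There are absolute constants $c,C>0$ with the following property. Let $\bm{x}$ be any signal of the form (\ref{eq:model}), let $\W$ be a window of length $L<K$, and put
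$$\varepsilon=\frac{K-L}{N}=1-\frac{R+D+L}{N}.$$
Let $\Omega$ be a $\delta$-random subset of $\W$, where
\begin{equation}\label{eq:delta}
\delta\leq c\Big(\frac{\varepsilon}{\log N}\Big)^5 .
\end{equation}
Then $\bm{x}$ is the unique solution of (\ref{eq:min}) with probability at least $1-C\delta\varepsilon^{-2}\log N$.
\end{theorem}

\textbf{Remarks:} 1. Fix $\epsilon>0$, and suppose that $D=0$ and $R\leq(1-\epsilon)N$, or that $D$ is arbitrary and $R\leq(\frac12-\epsilon)N$. Taking $L=\lfloor\epsilon N/2\rfloor$ gives $\varepsilon\geq\epsilon/2$. With $\delta=c(\epsilon/(2\log N))^5$, the expected number of missing samples is of order $\epsilon^6N/\log^5N$, and the failure probability is $O(\log^{-4}N)$. 2. The signal is fixed before $\Omega$ is drawn. This order cannot be reversed; see Section \ref{sec:tightprob}.

\begin{proof}
We first bound the right side of (\ref{eq:nsp}) from below by a weighted $L^1$ norm.

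\begin{lem}\label{lem:reduction}
Let $\W$ be a window of length $L<K$, and let $\varepsilon=(K-L)/N$. There is a function $w:\mathbb{T}\to[0,1]$ with $\int w=\varepsilon$ such that
$$\|\bar{\bm{U}}^*\bm{T}(q)\bar{\bm{V}}\|_*\geq N\int|q|\,w\qquad\mbox{for all } q\in\T_\W .$$
\end{lem}

To prove the lemma, identify $\bm{u}\in\mathbb{C}^N$ with the polynomial $u(\zeta)=\sum_l\bm{u}_l\zeta^l$, and view it in $L^2(\mathbb{T})$ through $\zeta=e^{2\pi\imath\theta}$. Then $\bm{T}(q)$ is multiplication by $q$, followed by the projection onto polynomials of degree less than $N$. From (\ref{eq:model}),
$$(\bm{X}\bm{u})_i=\sum_kc_kz_k^{N-1+i}\,u(1/z_k),\qquad(\bm{X}^*\bm{u})_l=\sum_k\bar c_k\bar z_k^{N-1-l}\,u(\bar z_k).$$
We have $1/z_k=\bar z_k$ when $|z_k|=1$, so some polynomial $p$ of degree $R+D$ vanishes at all the points $1/z_k$ and $\bar z_k$. Hence the space $\mathcal{K}=\{pu:\deg u<K\}$ lies in the kernels of both $\bm{X}$ and $\bm{X}^*$. Its subspace
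$$\mathcal{K}_0=\{\zeta^{L_1}pu:\deg u<K-L\}$$
has dimension $\varepsilon N$, and $q\mathcal{K}_0\subseteq\mathcal{K}$ for every $q\in\T_\W$. It follows that $\|\bar{\bm{U}}^*\bm{T}(q)\bar{\bm{V}}\|_*$ is at least the nuclear norm of the map $u\mapsto qu$ from $\mathcal{K}_0$ to $L^2(\mathbb{T})$.

Let $(u_m)$ be an orthonormal basis of $\mathcal{K}_0$, and write $q=s|q|$ with $|s|=1$. The functions $su_m$ are orthonormal too, so this nuclear norm is at least
$$\sum_m\langle qu_m,su_m\rangle=\int|q|\sum_m|u_m|^2 .$$
Put $w=N^{-1}\sum_m|u_m|^2$, so that $\int w=\varepsilon$. Evaluation at a point of $\mathbb{T}$ is a functional of norm $\sqrt N$ on $\mathbb{C}^N$, so Bessel's inequality gives $w\leq1$. This proves Lemma \ref{lem:reduction}.

The function $w$ and the numbers $b_j$ do not depend on $\Omega$. By (\ref{eq:bnorm}) and Theorem \ref{thm:interp} below, with the stated probability there is a function $g$ with $|g|\leq0.9\,w$ and $\hat g(j)=b_j$ for all $j\in\Omega$. A nonzero $q\in\T_\Omega$ has finitely many zeros, so $\int|q|w>0$, and
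$$\Big|\sum_j\hat q(j)\overline{b_j}\Big|=\Big|\int q\bar g\Big|\leq0.9\int|q|w<\int|q|w .$$
Together with Lemma \ref{lem:reduction}, this is (\ref{eq:nsp}).
\end{proof}

\section{Interpolation of Fourier coefficients on a random set}\label{sec:interp}
In this section we construct the function $g$ used above. Nothing is assumed about the shape of the weight.

\begin{theorem}\label{thm:interp}
Let $N\geq2$ and let $\W$ be a window of length $L<N$. Let $w:\mathbb{T}\to[0,1]$ be measurable with $\int w=\varepsilon>0$, and let $\bm{b}\in\mathbb{C}^\W$ satisfy $\|\bm{b}\|\leq1$. Let $\Omega$ be a $\delta$-random subset of $\W$, with $\delta$ as in (\ref{eq:delta}). Then, with probability at least $1-C\delta\varepsilon^{-2}\log N$, there is a function $g$ such that
$$|g|\leq0.9\,w\qquad\mbox{and}\qquad\hat g(j)=b_j\ \mbox{ for all } j\in\Omega .$$
\end{theorem}

The difficulty is that the exponentials $e_j$, $j\in\Omega$, need not be nearly orthogonal in $L^2(w)$. For example, $\Omega$ typically contains long runs of consecutive integers, and these are nearly dependent if $w$ lives on a short arc. For a general $w$, the bad configurations can be spread over the whole window. We therefore expand the interpolant as a polynomial in the indicator variables of $\Omega$, and truncate it at degree $O(\log N)$. Each coefficient involves only a few frequencies, so it is controlled by the Tur\'an--Nazarov inequality. To sum the coefficients, we first lower the weight in such a way that the bad configurations can be counted.

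\begin{proof}
Define
\begin{gather*}
n=\lceil3\log N\rceil,\qquad\eta=\frac1{4n^2},\qquad\tau=\frac{\eta}{16n},\qquad\lambda=\frac{\varepsilon\tau}4,\\
M=\frac{56}{\varepsilon},\qquad\mu=\frac{\lambda}{4nM^2},\qquad\nu=2\log(8N).
\end{gather*}
Since $\mu/(\nu M^2)$ is of order $(\varepsilon/\log N)^5$, we can choose $c$ in (\ref{eq:delta}) so that
\begin{equation}\label{eq:small}
16\nu M^2\delta\leq\mu .
\end{equation}
Call a function $v$ \emph{admissible} if $0\leq v\leq w$ and $\int v=\varepsilon/2$. For such $v$, we write $\langle f,h\rangle_v=\int f\bar hv$ and $\|f\|_v^2=\langle f,f\rangle_v$.

\medskip\noindent\textbf{Step 1: polynomials with few terms.}
We use the following inequality.

\begin{lem}[Nazarov \cite{Nazarov}; see also {\cite[Section 3.1]{Jaming}}]\label{lem:nazarov}
Let $q\in\T_A$ with $|A|=r\geq1$, and let $E\subseteq\mathbb{T}$ have positive measure. Then $\|q\|_\infty\leq(14/|E|)^{r-1}\sup_E|q|$.
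\end{lem}

It shows that the set where $|q|<M^{1-r}\|q\|_\infty$ has measure at most $\varepsilon/4$. An admissible $v$ has integral at least $\varepsilon/4$ over the complement of this set. Hence
\begin{equation}\label{eq:turan}
\|q\|_\infty^2\leq M^{2|A|-1}\|q\|_v^2\qquad\mbox{for all } q\in\T_A .
\end{equation}
In particular, $\T_A$ is a subspace of $L^2(v)$ of dimension $|A|$. Let $P_A$ be the orthogonal projector of $L^2(v)$ onto it.

\medskip\noindent\textbf{Step 2: clusters.}
Let $\mathcal{S}$ be the family of nonempty sets $A\subset\mathbb{Z}$ with $|A|\leq n$ and diameter at most $L$. For a given admissible $v$, we define \emph{clusters} recursively. Every singleton is a cluster. A larger set $A\in\mathcal{S}$ is a cluster if it is the disjoint union of two clusters $B,B'$ with $\Tr(P_BP_{B'})\geq\eta$. The next two lemmas are proved in Appendices \ref{app:weight} and \ref{app:count}.

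\begin{lem}\label{lem:weight}
There is an admissible $v$ such that, for every $h\in L^2(v)$,
$$\sum_{A\ {\rm cluster}}\lambda^{|A|}\|P_Ah\|_v^2\leq\tau\|h\|_v^2 .$$
\end{lem}

We fix this $v$ for the rest of the proof.

\begin{lem}\label{lem:count}
For a nonempty set $G\subset\mathbb{Z}$ with $|G|\leq n$, let $\mathcal{E}(G)$ be the family of nonempty sets of the form $A\setminus G$, where $A$ is a cluster that meets $G$ and $|A\cup G|\leq n$. Then $\sum_{S\in\mathcal{E}(G)}\lambda^{|S|}\leq1/15$.
\end{lem}

\noindent\textbf{Step 3: the coefficients of the expansion.}
In Steps 3 to 5, $\bm{b}\in\mathbb{C}^\W$ is an arbitrary fixed vector. For $F\subseteq\W$, let $y_F$ be the unique element of $\T_F$ with $\langle y_F,e_j\rangle_v=b_j$ for all $j\in F$, where $y_\emptyset=0$. Note that $P_Ay_F=y_A$ for $A\subseteq F$. Define
$$d_F=\sum_{G\subseteq F}(-1)^{|F\setminus G|}y_G\ \in\T_F .$$
For $A\subseteq F$, comparing the coefficients of each $y_G$ gives
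$$\sum_{S\subseteq A}d_{F\setminus S}=\sum_{A\subseteq G\subseteq F}(-1)^{|F\setminus G|}y_G .$$
We apply $P_A$, which maps every $y_G$ on the right to $y_A$, and obtain
\begin{equation}\label{eq:cancel}
\sum_{S\subseteq A}P_Ad_{F\setminus S}=0\qquad\mbox{whenever } A\subsetneq F .
\end{equation}
We claim that
\begin{equation}\label{eq:energy}
Z:=\sum_{F\subseteq\W,\ 1\leq|F|\leq n}\mu^{|F|}\|d_F\|_v^2\leq10\mu M\|\bm{b}\|^2 .
\end{equation}

Consider first the terms in which $F$ is a cluster. Let $\bm{b}_F$ be the restriction of $\bm{b}$ to $F$. By Parseval's identity and (\ref{eq:turan}),
$$\|y_F\|_v^2=\sum_{j\in F}\overline{\hat y_F(j)}\,b_j\leq\|y_F\|_\infty\|\bm{b}_F\|\leq M^{|F|-1/2}\|y_F\|_v\|\bm{b}_F\| .$$
Also $\|y_G\|_v\leq\|y_F\|_v$ for $G\subseteq F$. So $\|d_F\|_v^2\leq4^{|F|}M^{2|F|-1}\|\bm{b}_F\|^2$. We use $4\mu M^2\leq\lambda$ and Lemma \ref{lem:count} with $G=\{j\}$ to bound the contribution of the clusters to $Z$ by
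\begin{equation}\label{eq:clusterpart}
4\mu M\sum_{j\in\W}|b_j|^2\sum_{F\ni j,\ F\ {\rm cluster}}\lambda^{|F|-1}\leq4\mu M\Big(1+\frac1{15}\Big)\|\bm{b}\|^2\leq5\mu M\|\bm{b}\|^2 .
\end{equation}

Now suppose that $F$ is not a cluster. Start from the partition of $F$ into singletons, and merge two parts $B,B'$ whenever $\Tr(P_BP_{B'})\geq\eta$. This ends with a partition of $F$ into clusters $A_1,\ldots,A_m$, where $2\leq m\leq n$ and
$$\|P_{A_i}P_{A_l}\|\leq\Tr(P_{A_i}P_{A_l})^{1/2}<\frac1{2n}\qquad(i\neq l).$$
We fix one such partition for each $F$. If $h=\sum_ih_i$ with $h_i\in\T_{A_i}$, then $\|h\|_v^2\geq\frac12\sum_i\|h_i\|_v^2$. Since $\|h\|_v^2=\sum_i\langle P_{A_i}h,h_i\rangle_v$, the Cauchy--Schwarz inequality gives $\|h\|_v^2\leq2\sum_i\|P_{A_i}h\|_v^2$.

We take $h=d_F$ and use (\ref{eq:cancel}) with $A=A_i$. Because $\sum_{\emptyset\neq S\subseteq A_i}n^{-|S|}\leq(1+1/n)^n-1<2$, another application of the Cauchy--Schwarz inequality yields
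$$\|d_F\|_v^2\leq2\sum_i\Big\|\sum_{\emptyset\neq S\subseteq A_i}P_{A_i}d_{F\setminus S}\Big\|_v^2\leq4\sum_i\sum_{\emptyset\neq S\subseteq A_i}n^{|S|}\|P_{A_i}d_{F\setminus S}\|_v^2 .$$
Multiply by $\mu^{|F|}$, sum over all $F$ that are not clusters, and put $G=F\setminus S$. The set $G$ is nonempty because $m\geq2$, and the pair $(G,S)$ determines $F$ and $A_i$. Either $S=A_i$ is a cluster, or $A_i$ meets $G$ and $S\in\mathcal{E}(G)$. Since $n\mu\leq\lambda$, Lemmas \ref{lem:weight} and \ref{lem:count} bound the sum by
$$4\sum_{G\subseteq\W,\ 1\leq|G|\leq n}\mu^{|G|}\Big(\sum_{S\ {\rm cluster}}\lambda^{|S|}\|P_Sd_G\|_v^2+\sum_{S\in\mathcal{E}(G)}\lambda^{|S|}\|d_G\|_v^2\Big)\leq4\Big(\tau+\frac1{15}\Big)Z\leq\frac Z2 .$$
As $Z$ is finite, this and (\ref{eq:clusterpart}) prove (\ref{eq:energy}). In particular,
\begin{equation}\label{eq:level}
\sum_{|F|=r}\|d_F\|_v^2\leq10M\mu^{1-r}\|\bm{b}\|^2\qquad(1\leq r\leq n),
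\end{equation}
where, from now on, $F$ ranges over subsets of $\W$.

\medskip\noindent\textbf{Step 4: an approximate interpolant.}
Let $\xi_j$ be the indicator of the event $j\in\Omega$, and put
$$\chi_F=\prod_{j\in F}\frac{\xi_j-\delta}{1-\delta},\qquad\mathcal{Y}\bm{b}=\sum_{1\leq|F|\leq n}\chi_Fd_F .$$
Thus $\mathcal{Y}$ is a random linear map from $\mathbb{C}^\W$ to $\T_\W$. Let $j\in\Omega$. Then $\chi_{F\cup\{j\}}=\chi_F$, so
$$\langle\mathcal{Y}\bm{b},e_j\rangle_v=\sum_{F\not\ni j,\ |F|<n}\chi_F\langle d_F+d_{F\cup\{j\}},e_j\rangle_v+\sum_{F\not\ni j,\ |F|=n}\chi_F\langle d_F,e_j\rangle_v .$$
In the first sum the term $F=\emptyset$ equals $b_j$. The other terms vanish, by (\ref{eq:cancel}) applied to $\{j\}\subsetneq F\cup\{j\}$. Therefore
\begin{equation}\label{eq:approx}
\langle\mathcal{Y}\bm{b},e_j\rangle_v=b_j+(\mathcal{R}\bm{b})_j\qquad\mbox{for all } j\in\Omega,
\end{equation}
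where $\mathcal{R}$ is the random linear map on $\mathbb{C}^\W$ given by
$$(\mathcal{R}\bm{b})_j=\xi_j\sum_{F\not\ni j,\ |F|=n}\chi_F\langle d_F,e_j\rangle_v .$$

The variables $\chi_F$ in this sum are orthogonal, are independent of $\xi_j$, and satisfy $\E\chi_F^2\leq(2\delta)^n$. Moreover $\sum_j|\langle d_F,e_j\rangle_v|^2\leq\int|d_F|^2v^2\leq\|d_F\|_v^2$. So (\ref{eq:level}) and (\ref{eq:small}) give
$$\E\|\mathcal{R}\bm{b}\|^2\leq10M\mu\,\delta\Big(\frac{2\delta}{\mu}\Big)^n\|\bm{b}\|^2\leq\delta e^{-n}\|\bm{b}\|^2\leq\delta N^{-3}\|\bm{b}\|^2 .$$
Summing over the standard basis $(\bm{1}_l)_{l\in\W}$ of $\mathbb{C}^\W$, we find that
\begin{equation}\label{eq:R}
\E\|\mathcal{R}\|_F^2\leq\delta N^{-2}.
\end{equation}

\noindent\textbf{Step 5: the supremum norm.}
We use Bonami's inequality \cite{Bonami}: if $f=\sum_{|F|=r}\alpha_F\prod_{j\in F}\sigma_j$, where the $\sigma_j$'s are independent uniform signs, then
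$$(\E|f|^\nu)^{2/\nu}\leq(\nu-1)^r\sum_F|\alpha_F|^2\qquad(\nu\geq2).$$
It extends from real to complex $\alpha_F$ by the triangle inequality in $L^{\nu/2}$.

Let $Y_r=\sum_{|F|=r}\chi_Fd_F$, and let $(\xi_j')$ be an independent copy of $(\xi_j)$. By Jensen's inequality and the symmetry of $\xi_j-\xi_j'$,
$$\E\|Y_r\|_\infty^2\leq\E\Big\|\sum_{|F|=r}d_F\prod_{j\in F}\sigma_j\frac{\xi_j-\xi_j'}{1-\delta}\Big\|_\infty^2 .$$
By Bernstein's inequality, the supremum norm of an element of $\T_\W$ is at most twice its largest modulus at $8N$ equally spaced points. We bound this maximum by the $\ell^\nu$ norm over these points, and apply Bonami's inequality at each point, conditionally on $\xi$ and $\xi'$. Since $(8N)^{2/\nu}=e$ and $\E(\xi_j-\xi_j')^2/(1-\delta)^2\leq4\delta$, we get
$$\E\|Y_r\|_\infty^2\leq4e(4\nu\delta)^r\sum_{|F|=r}\|d_F\|_\infty^2\leq160e\,\nu\delta M^2\Big(\frac{4\nu\delta M^2}{\mu}\Big)^{r-1}\|\bm{b}\|^2,$$
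where the second step uses (\ref{eq:turan}) and (\ref{eq:level}). By (\ref{eq:small}), the ratio in parentheses is at most $1/4$. Minkowski's inequality now gives
\begin{equation}\label{eq:Y}
\E\|\mathcal{Y}\bm{b}\|_\infty^2\leq\Gamma\|\bm{b}\|^2,\qquad\mbox{where }\ \Gamma=640e\,\nu\delta M^2 .
\end{equation}

\noindent\textbf{Step 6: exact interpolation.}
We return to the vector $\bm{b}$ of the theorem. By (\ref{eq:R}), (\ref{eq:Y}) and Markov's inequality, the three bounds
$$\|\mathcal{R}\|_F\leq\frac1{4N},\qquad\|\mathcal{Y}\bm{b}\|_\infty\leq\frac12,\qquad\sum_{l\in\W}\|\mathcal{Y}\bm{1}_l\|_\infty^2\leq N$$
all hold outside an event of probability at most $16\delta+4\Gamma+\Gamma\leq C\delta\varepsilon^{-2}\log N$. When they hold, put $\bm{b}'=(\bm{I}+\mathcal{R})^{-1}\bm{b}$. Then $\|\bm{b}'-\bm{b}\|\leq1/(2N)$, and so
$$\|\mathcal{Y}\bm{b}'\|_\infty\leq\frac12+\frac{\sqrt N}{2N}\leq0.9 .$$
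Let $g=v\,\mathcal{Y}\bm{b}'$, so that $|g|\leq0.9\,w$. The identity (\ref{eq:approx}) holds for every vector and every outcome $\Omega$. Applied to $\bm{b}'$, it shows that $\hat g(j)=b_j$ for all $j\in\Omega$.
\end{proof}

\section{Tightness of the performance guarantees}\label{sec:tight}
In this section we examine the failure probability, the window and the term $D$ in Theorem \ref{thm:main}. We call a position $j$ \emph{fatal} for $\bm{x}$ if
$$N|b_j|>\|\bar{\bm{U}}^*\bm{T}(e_j)\bar{\bm{V}}\|_* .$$
By Lemma \ref{lem:nsp}, recovery fails whenever $\Omega$ contains a fatal position.

\subsection{Tightness of the failure probability}\label{sec:tightprob}
\begin{theorem}\label{thm:lower}
Let $N/2<R<N$ and $K=N-R$, and let $\W$ be a window of length $L<K$. There is a superposition of $R$ sinusoids, with orthogonal frequency atoms, that has at least $c\min\{L+1,\,N^2/K^2\}$ fatal positions in $\W$.
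\end{theorem}

\begin{proof}
Take $z_k=e^{2\pi\imath k/N}$ and $c_k=\omega_kz_k^{1-N}$ for $1\leq k\leq R$, where $|\omega_k|=1$. The vectors $(z_k^i)_{0\leq i<N}$ are orthogonal with norm $\sqrt N$, so $\bm{U}\bm{V}^*=\bm{X}/N$. Hence
\begin{equation}\label{eq:grid}
Nb_j=\Big(1-\frac{|j|}N\Big)\beta_j,\qquad\mbox{where }\ \beta_j=\sum_k\omega_kz_k^j .
\end{equation}
The matrix $\bar{\bm{U}}^*\bm{T}(e_j)\bar{\bm{V}}$ is a $K\times K$ contraction, so $j$ is fatal if $N|b_j|>K$.

Let $s=\min\{L+1,\lfloor R^2/(50K^2)\rfloor\}$. If $s=0$, then $N^2/K^2<200$ and one fatal position suffices. Position $0$ is fatal when all $\omega_k=1$, as observed in \cite{Xu}.

Suppose that $s\geq1$, and choose $\mathcal{J}\subseteq\W$ with $|\mathcal{J}|=s$. For independent uniform signs $\sigma_j$, the variable $|\sum_{j\in\mathcal{J}}\sigma_jz_k^j|$ has second moment $s$ and fourth moment at most $3s^2$. By H\"older's inequality its mean is at least $\sqrt{s/3}$. We can therefore choose the signs, and then the $\omega_k$'s, so that
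$$\sum_{j\in\mathcal{J}}\sigma_j\beta_j=\sum_k\Big|\sum_{j\in\mathcal{J}}\sigma_jz_k^j\Big|\geq R\sqrt{s/3}.$$
Let $\mathcal{J}'$ be the set of $j\in\mathcal{J}$ with $|\beta_j|\geq R/\sqrt{12s}$. Then $\sum_{j\in\mathcal{J}'}|\beta_j|\geq R\sqrt{s/12}$. Parseval's identity gives $\sum_{j\in\mathcal{J}}|\beta_j|^2\leq NR$, so $|\mathcal{J}'|\geq Rs/(12N)\geq s/24$. Each $j\in\mathcal{J}'$ has $|j|<N/2$, and thus $N|b_j|\geq R/\sqrt{48s}>K$. Finally, $s\geq\min\{L+1,N^2/(400K^2)\}$.
\end{proof}

Take $L=\lfloor K/2\rfloor$ and $K\geq N^{2/3}$, so that $\varepsilon\asymp K/N$. For the signal in Theorem \ref{thm:lower}, recovery under $\delta$-random erasures fails with probability at least $c\min\{1,\delta\varepsilon^{-2}\}$. Thus the probability bound of Theorem \ref{thm:main} is tight up to the factor $\log N$. It also follows that $\delta\to0$ is necessary for recovering every signal with high probability. So the number of missing samples in Remark 1 is optimal up to logarithmic factors.

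Formula (\ref{eq:grid}) also explains Remark 2. If $R\geq2N/3$ and $|j|<K$, the choice $\omega_k=z_k^{-j}$ gives $N|b_j|>R^2/N>K$. Hence no nonempty $\Omega\subseteq\W$ works for all signals at once.

For one erasure there is no logarithmic gap.

\begin{cor}\label{cor:single}
Let $N/2<R<N$ and $K=N-R$. Erase one position, chosen uniformly from $\{j:|j|\leq K/2\}$. The largest failure probability of (\ref{eq:min}) over all superpositions of $R$ sinusoids lies between $c\min\{1,N^2/K^3\}$ and $4N^2/K^3$.
\end{cor}

\begin{proof}
There are $K$ or $K+1$ possible positions. The lower bound follows from Theorem \ref{thm:lower} with $\W=\{0,\ldots,\lfloor K/2\rfloor\}$. For the upper bound, apply Lemma \ref{lem:reduction} to the window with endpoints $0$ and $j$. It gives $\|\bar{\bm{U}}^*\bm{T}(e_j)\bar{\bm{V}}\|_*\geq K-|j|\geq K/2$. By Lemma \ref{lem:nsp}, failure for $\Omega=\{j\}$ requires $|b_j|\geq K/(2N)$. By (\ref{eq:bnorm}), this happens for at most $4N^2/K^2$ positions.
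\end{proof}

\subsection{Tightness of the window and of the penalty for damping}
\begin{theorem}\label{thm:window}
(a) Let $2N/3\leq R<N$ and $K=N-R$. There is a superposition of $R$ sinusoids for which every position $j$ with $K\leq|j|\leq N-2K$ is fatal.

(b) Let $1\leq R<N$. There is a superposition of $R$ exponentials with $|z_k|<1$ for which every position $j\leq2R-N-1$ is fatal.
\end{theorem}

\begin{proof}
On matrices of rank exactly $R$, the factor $\bm{U}\bm{V}^*$ and the projectors $\bar{\bm{U}}\bar{\bm{U}}^*$ and $\bar{\bm{V}}\bar{\bm{V}}^*$ are real-analytic functions of the matrix. This follows from the holomorphic functional calculus for $\bm{X}^*\bm{X}$ and $\bm{X}\bm{X}^*$ around their nonzero eigenvalues. We also recall that a nonzero real-analytic function on a connected open set vanishes only on a null set.

(a) Let the $z_k$'s be the $R$-th roots of unity. The kernels of $\bm{X}$ and $\bm{X}^*$ both equal $\{(1-\zeta^R)u:\deg u<K\}$. If $K\leq|j|\leq R-K=N-2K$ and $\deg u,\deg u'<K$, then
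$$\int e_j\,|1-e_R|^2\,u\overline{u'}=\int e_j(2-e_R-e_{-R})\,u\overline{u'}=0 .$$
So $\bar{\bm{U}}^*\bm{T}(e_j)\bar{\bm{V}}=0$, and it remains to make all these $b_j$'s nonzero.

For a given $j$, take $c_k=z_k^{1-N-j}/R$. Then $\bm{X}_{il}$ is $1$ if $i-l\equiv j\pmod R$, and $0$ otherwise. Up to permutations of rows and columns, $\bm{X}$ is a direct sum of all-ones blocks. Hence $\bm{U}\bm{V}^*$ is positive wherever $\bm{X}$ is, and $b_j>0$. Thus no $b_j$ vanishes identically as a function of $(c_k)\in(\mathbb{C}\setminus\{0\})^R$, and almost every choice of coefficients works.

(b) Here we use the Hankel form. The positions in question are the anti-diagonals $t=0,\ldots,2R-2$. Consider first a vector $\bm{x}^0$ supported on $\{0,\ldots,R-1\}$, with $\bm{x}^0_{R-1}\neq0$. Then $\bm{H}(\bm{x}^0)=\bm{H}_0\oplus0$, where $\bm{H}_0$ is an invertible $R\times R$ matrix. These anti-diagonals do not meet the lower right zero block. So the inequality that defines a fatal position holds at $t$ exactly when the sum $\pi_t$ of the $t$-th anti-diagonal of the unitary polar factor of $\bm{H}_0$ is nonzero.

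Let $\bm{E}_t$ be the $R\times R$ matrix with ones on the $t$-th anti-diagonal and zeros elsewhere. For $t\leq R-2$ and small real $s$, the unitary polar factor of $\bm{E}_{R-1}+s\bm{E}_t$ is
$$\bm{E}_{R-1}+\frac s2(\bm{E}_t-\bm{E}_{2R-2-t})+O(s^2).$$
So none of $\pi_0,\ldots,\pi_{2R-2}$ vanishes identically, and we can fix $\bm{x}^0$ for which they are all nonzero.

Define $\bm{x}$ by $\bm{x}_t=\bm{x}^0_t$ for $t<R$ and $\bm{x}_{t+R}=\rho^R\bm{x}_t$. This is a superposition of the exponentials $z_k=\rho e^{2\pi\imath k/R}$, and it tends to $\bm{x}^0$ as $\rho\to0$. For small $\rho>0$ its Hankel matrix has rank exactly $R$, so all the coefficients are nonzero. The strict inequalities persist by continuity.
\end{proof}

Theorem \ref{thm:main} allows one-sided windows that extend almost to distance $K$ from the center. Part (a) shows that fatal positions can begin exactly at distance $K$. They make up almost the whole signal when $R/N\to1$. For damped signals with $R<N/2$, part (b) gives fatal positions from distance $N-2R+1=K+1$ on. If $R\geq(\frac12+\epsilon)N$, it gives a linear number of fatal positions in every window of linear length. Recovery then fails with high probability as soon as $\delta N\to\infty$. So the constant $\frac12$ in Remark 1 cannot be increased.

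\section{Logan's phenomenon for random spectra and dense errors}\label{sec:logan}
Logan \cite{Logan} discovered that $L^1$ approximation by band-limited functions removes errors exactly if they are supported on a small enough set. Theorem \ref{thm:interp} shows that, for a random spectrum, the errors may occupy almost the whole circle.

\begin{theorem}\label{thm:logan}
Let $h\in L^1(\mathbb{T})$ vanish on a set $E$ of measure $\varepsilon>0$. Let $N\geq2$, let $\W$ be a window, and let $\Omega$ be a $\delta$-random subset of $\W$, with $\delta$ as in (\ref{eq:delta}). With probability at least $1-C\delta\varepsilon^{-2}\log N$, every $f\in\T_\Omega$ is the unique best $L^1$ approximation to $f+h$ from $\T_\Omega$.
\end{theorem}

\begin{proof}
Let $s=h/|h|$ where $h\neq0$, and $s=0$ elsewhere. Apply Theorem \ref{thm:interp} with $w$ the indicator of $E$ and with $b_j=\hat s(j)$. For every nonzero $q\in\T_\Omega$ we have $\int q\bar s=\int q\bar g$, and hence
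$$\int|h+q|\geq\int|h|+{\rm Re}\int q\bar s+\int_E|q|\geq\int|h|+0.1\int_E|q|>\int|h| .$$
This proves the theorem.
\end{proof}

The analogous statement on $\mathbb{Z}/N\mathbb{Z}$, with $N$ even, already fails for $\varepsilon=\frac12$. Let $h$ be supported on the even points, with generic phases. Once $\delta\sqrt N\to\infty$, a $\delta$-random spectrum contains a pair $\{j,j+N/2\}$ with high probability. The sum of the two corresponding characters vanishes at the odd points and is not orthogonal to the sign of $h$. Adding a suitable small multiple of it to $h$ therefore decreases the $\ell^1$ norm. On the circle, Lemma \ref{lem:nazarov} excludes such exact cancellations in a quantitative way.

\section{Conclusions and future works}\label{sec:conclusion}
We have shown that Hankel matrix recovery works up to nearly full rank for every superposition of sinusoids, and up to half of full rank for every superposition of damped exponentials. In both cases it corrects a nearly linear number of random erasures in a central window, with no assumption on separation, incoherence or phases.

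Three gaps remain. First, we do not know whether the factors of $\log N$ can be removed from Theorem \ref{thm:main}. This would allow a small constant erasure rate with a small constant failure probability. Second, Theorem \ref{thm:lower} requires only $\delta\ll\varepsilon^2$, whereas our proof needs the fifth power of $\varepsilon$; Corollary \ref{cor:single} shows that the square is the right power for a single erasure. Third, for symmetric windows Theorem \ref{thm:main} reaches distance $K/2$ from the center, while the obstruction in Theorem \ref{thm:window} begins at distance $K$.

\section{Appendix}
\subsection{Proof of Lemma \ref{lem:weight}}\label{app:weight}
Let $v$ be admissible. For $A\in\mathcal{S}$, let $(q_i)$ be an orthonormal basis of $\T_A$ in $L^2(v)$, and put $\Lambda_A=\sum_i|q_i|^2$. This function does not depend on the basis, and $\int\Lambda_Av=|A|$. Multiplication by $e_t$ is unitary on $L^2(v)$ and maps $\T_A$ onto $\T_{A+t}$. Parseval's identity for the functions $h\bar q_iv$ therefore gives
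\begin{equation}\label{eq:translates}
\sum_{t\in\mathbb{Z}}\|P_{A+t}h\|_v^2=\int|h|^2\Lambda_Av^2,\qquad\mbox{and hence}\qquad\sum_{t\in\mathbb{Z}}\Tr(P_BP_{A+t})=\int\Lambda_A\Lambda_Bv^2 .
\end{equation}

Define $a(A)$ for $A\in\mathcal{S}$ by $a(A)=1$ if $|A|=1$, and otherwise by
\begin{equation}\label{eq:a}
a(A)=\frac1\eta\sum_{(B,B')}a(B)a(B')\Tr(P_BP_{B'}),
\end{equation}
where the sum runs over the ordered partitions of $A$ into two nonempty sets. Then $a$ is nonnegative and translation invariant. By induction, $a(A)\geq1$ for every cluster $A$.

Let $\mathcal{S}_0$ be the finite family of sets $A\in\mathcal{S}$ with $\min A=0$. Let $\lambda_v$ be the unique positive number with
\begin{equation}\label{eq:normalize}
\sum_{A\in\mathcal{S}_0}|A|\,a(A)\lambda_v^{|A|}=\frac{\varepsilon\tau}2,
\end{equation}
and put
$$\kappa_v=\sum_{A\in\mathcal{S}_0}a(A)\lambda_v^{|A|}\Lambda_A .$$
The function $\kappa_v$ is continuous and strictly positive, and $\int\kappa_vv=\varepsilon\tau/2$. As $s$ goes from $0$ to $\infty$, the integral of $w/(1+s\kappa_v)$ decreases strictly from $\varepsilon$ to $0$. So there is a unique $s_v>0$ for which
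$$\Phi(v)=\frac{w}{1+s_v\kappa_v}$$
is admissible.

All these objects depend on $v$ only through the vector $(\hat v(j))_{|j|\leq L}$. They depend on it continuously, because the Gram matrices involved are positive definite by (\ref{eq:turan}). The admissible functions form a nonempty, convex and weakly compact subset of $L^2(\mathbb{T})$. Hence these vectors form a compact convex set in a finite-dimensional space, on which $\Phi$ induces a continuous self-map. By Brouwer's theorem, there is an admissible $v_0$ such that $v=\Phi(v_0)$ has the same vector as $v_0$. Then $\Phi(v)=v$.

For this $v$ we have $w-v=s_v\kappa_vv$. Integrating gives $\varepsilon/2=s_v\varepsilon\tau/2$, so $s_v=1/\tau$ and
\begin{equation}\label{eq:flat}
\kappa_vv=\tau(w-v)\leq\tau .
\end{equation}

Next we bound $\lambda_v$ from below. Multiply (\ref{eq:a}) by $\lambda_v^{|A|}$, sum over $A\in\mathcal{S}_0$ with $|A|\geq2$, and translate each pair $(B,B')$ so that $\min B=0$. Different pairs remain different. By (\ref{eq:translates}) and (\ref{eq:flat}),
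\begin{align*}
\sum_{A\in\mathcal{S}_0,\ |A|\geq2}a(A)\lambda_v^{|A|}
&\leq\frac1\eta\sum_{B,B'\in\mathcal{S}_0}a(B)a(B')\lambda_v^{|B|+|B'|}\sum_{t\in\mathbb{Z}}\Tr(P_BP_{B'+t})\\
&=\frac1\eta\int\kappa_v^2v^2\leq\frac\tau\eta\cdot\frac{\varepsilon\tau}2 .
\end{align*}
Since $|A|\leq n$ and $n\tau/\eta=1/16$, the sets with $|A|\geq2$ contribute at most one sixteenth of the sum in (\ref{eq:normalize}). The remaining term is $\lambda_v$, so $\lambda_v\geq\varepsilon\tau/4=\lambda$. Finally, (\ref{eq:translates}) and (\ref{eq:flat}) give
$$\sum_{A\ {\rm cluster}}\lambda^{|A|}\|P_Ah\|_v^2\leq\sum_{A\in\mathcal{S}}a(A)\lambda_v^{|A|}\|P_Ah\|_v^2=\int|h|^2\kappa_vv^2\leq\tau\|h\|_v^2 ,$$
as required. \qed

\subsection{Proof of Lemma \ref{lem:count}}\label{app:count}
Let $B_1,\ldots,B_m$ be clusters, and put $G_0=G$ and $G_i=G_{i-1}\cup B_i$. We call this sequence a \emph{chain over $G$} if $|G_m|\leq n$ and, for each $i$,
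$$B_i\cap G_{i-1}=\emptyset\qquad\mbox{and}\qquad\Tr(P_{B_i}P_{G_{i-1}})\geq\eta .$$
Its weight is $\lambda^{|B_1|+\cdots+|B_m|}$. For any $G'\subset\mathbb{Z}$ with $|G'|\leq n$, we apply Lemma \ref{lem:weight} to an orthonormal basis of $\T_{G'}$ and get
$$\sum_{B\ {\rm cluster},\ \Tr(P_BP_{G'})\geq\eta}\lambda^{|B|}\leq\frac1\eta\sum_{B\ {\rm cluster}}\lambda^{|B|}\Tr(P_BP_{G'})\leq\frac{\tau n}\eta=\frac1{16}.$$
So the chains of length $m$ over $G$ have total weight at most $16^{-m}$, and the nonempty chains have total weight at most $1/15$.

It remains to show that if $A$ is a cluster that meets $G$ and $|A\cup G|\leq n$, then $A\setminus G$ is the union of a possibly empty chain over $G$. We use induction on $|A|$, for all $G$ simultaneously. If $|A|=1$, then $A\subseteq G$ and the empty chain works. Otherwise $A$ is the disjoint union of clusters $B,B'$ with $\Tr(P_BP_{B'})\geq\eta$, and we may assume that $B$ meets $G$. By induction, $B\setminus G$ is the union of a chain over $G$.

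If $B'$ does not meet $G$, we append $B'$ to this chain. This is allowed because $\Tr(P_{B'}P_{G\cup B})\geq\Tr(P_{B'}P_B)\geq\eta$. If $B'$ meets $G$, then by induction $B'\setminus(G\cup B)$ is the union of a chain over $G\cup B$, and we append that chain. In both cases we obtain a chain over $G$ whose union is $A\setminus G$. \qed

\end{document}
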